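# Random Classification Noise Hides the Useful Base Classifiers from All Convex Potential Boosters

Claude

*Autonomous unpublished manuscript*

**Abstract** Long and Servedio showed that for each convex potential and each noise rate there is a data set on which the corresponding booster computes a bad weighted vote. We show that noise can prevent the booster from ever selecting a base classifier from which a good hypothesis could be built. On our data sets, every function of the selected base classifiers has error close to $1/2$, even if the voting weights and the stopping time are chosen with full knowledge of the clean data. The same data sets defeat $L_1$ regularization for all values of the norm bound at once, and their base classifiers are binary-valued. This settles two questions of Long and Servedio. One data set of margin $\gamma$ handles all noise rates from $\eta$ upward and all potentials with log-concave weights, even if the potential changes in every round. For $\gamma=O(1/\log(1/\eta))$ it forces error $\eta/(2\eta+O(\gamma))$, which is optimal up to the constant multiplying $\gamma$.

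**Keywords** boosting · learning theory · misclassification noise · convex loss · regularization · lower bounds

## 1 Introduction

### 1.1 Background

Many boosters, including AdaBoost [5], MadaBoost [4] and LogitBoost [6], weight each example by the slope of a convex potential function $\phi$ at its current margin [12]. Long and Servedio [8] proved that this approach cannot tolerate random classification noise (RCN). Given $\phi$ and a noise rate $\eta$, they built a separable data set with two confidence-rated base classifiers on which minimizing the noisy potential gives error $1/2$. They also treated early stopping and, with a data set depending on $C$, a bound $C$ on the $L_1$ norm of the voting weights.

Schapire and Freund [15, Section 12.3] gave a version with binary base classifiers for the minimizer of the exponential potential. Mansour, Nock and Williamson [11] extended the construction to asymmetric proper losses, and showed that boosters with richer models succeed on it. Minimizers of the unhinged loss [14] are unaffected by RCN, but can be inaccurate even without noise [10]. Lower bounds of order $\eta/\gamma$ on the error of convex loss minimization at margin $\gamma$ are known for the harsher malicious [9], agnostic [1] and Massart [3] noise models.

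### 1.2 Motivation: can tuning rescue a convex booster?

These negative results say that a particular weighted vote is bad. In practice one tries several potentials, step sizes and norm bounds and keeps the best result. One may also discard the voting weights and fit a new model to the selected base classifiers. Does any of this restore noise tolerance?

Three questions from [8, Section 9] bear on this. Does it help to adapt the $L_1$ bound to the data? Does the theorem hold for binary-valued base classifiers? Which noise rates, as a function of $\gamma$, can be tolerated?

### 1.3 Our results: the useful base classifiers are never selected

We answer these questions in a model that restricts only how base classifiers are obtained. The booster must weight the examples by $-\phi'(yF(x))$, for some linear combination $F$ of the base classifiers it already holds, and it receives the best base classifier under those weights. Its other choices, including the form of its final hypothesis, are free.

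- One sequence of data sets with binary base classifiers drives the error of every such booster to $1/2$, for every convex potential and every noise rate. It does the same to the entire $L_1$ regularization path (Theorem 1).
- A single data set of margin $\Omega(\epsilon\eta_0)$ forces error $1/2-\epsilon$ at all rates $\eta\ge\eta_0$, for all potentials with $-\phi'$ log-concave. The booster may switch potentials between rounds, and it may be run on a large random sample (Theorem 2).
- For each fixed potential we give a lower bound for base classes closed under negation (Theorem 3). For confidence-rated classes it is tight within a factor of two, and it is exactly tight for the exponential and logistic potentials (Theorem 4).

The slack $\epsilon$ cannot be removed, because with binary base classifiers the first one selected has error at most $(1-\gamma)/2$.

We borrow the roles of the "large margin" and "puller" examples from [8]. The new ingredient is a family of decoy base classifiers that the weak learner prefers at *every* point of their linear span. Because of this we never have to follow the trajectory of an algorithm.

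## 2 Background and Notation

### 2.1 Data, noise and margins

Let $\mathcal H=\{h_1,\dots,h_n\}$ be a set of base classifiers $h_i:X\to[-1,1]$. They are *binary* if they take only the values $\pm1$. The clean data is a finitely supported distribution $\mathcal D$ on $X\times\{-1,1\}$ in which $x$ determines $y$. We identify a multiset $S$ with the uniform distribution on it.

For $0<\eta<1/2$, the distribution $\mathcal D_\eta$ flips each label independently with probability $\eta$. We write $\Delta=1-2\eta$. Boosters are run on $\mathcal D_\eta$, and *error* always refers to $\mathcal D$. The value $\operatorname{sgn}(0)$ may be fixed to either label.

We say that $(\mathcal D,\mathcal H)$ has *margin* $\gamma$ if some convex combination $u$ of $\mathcal H$ satisfies $yu(x)\ge\gamma$ on the support of $\mathcal D$.

### 2.2 Convex potential functions

**Definition 1** ([8]) A *convex potential function* is a convex, nonincreasing, continuously differentiable $\phi:\mathbf R\to\mathbf R$ with $\phi'(0)<0$ and $\lim_{z\to\infty}\phi(z)=0$.

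We write $v=-\phi'$. This function is continuous, nonnegative and nonincreasing, and it tends to $0$ at $+\infty$. We say that $\phi$ has *log-concave weights* if $v$ is log-concave.

The noisy potential of a real-valued function $F$ is
$$P(F)=\mathbf E_{\mathcal D_\eta}[\phi(yF(x))]=\mathbf E_{\mathcal D}[\psi(yF(x))],\qquad \psi(z)=(1-\eta)\phi(z)+\eta\phi(-z).$$
Define the *effective weight* of a margin $z$ by
$$w(z)=\frac{\psi'(z)}{\psi'(0)}=\frac{(1-\eta)v(z)-\eta v(-z)}{\Delta v(0)}.$$
We use two properties of $w$.

**(W1)** It is continuous and nonincreasing, $w(0)=1$, and $w(z)\le-\eta$ for all large $z$. The last claim holds because $v(z)\to0$, $v(-z)\ge v(0)$ and $\Delta<1$.

**(W2)** For $z>0$, we have $w(-z)=1$ if and only if $w(z)=1$. By monotonicity of $v$, each is equivalent to $v(-z)=v(0)=v(z)$.

The *edge* of $h$ at $F$ is
$$g_h(F)=\mathbf E_{\mathcal D}[w(yF(x))\,yh(x)]=\frac{\mathbf E_{\mathcal D_\eta}[v(yF(x))\,yh(x)]}{\Delta v(0)}.\tag{1}$$
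The vector of edges is a positive multiple of $-\nabla P$, where the gradient is taken in the voting weights.

### 2.3 Adaptive boosters

**Definition 2** Let $\Phi$ be a set of convex potential functions. An *adaptive $\Phi$-booster* keeps a pool of base classifiers, initially empty. In each round it picks any $\phi\in\Phi$ and any $F$ in the linear span of the pool. A member of $\mathcal H$ with the largest edge at $F$ joins the pool, provided that this edge is positive. After any number of rounds the booster outputs any classifier that depends on $x$ only through the values of the pool's members. All choices, including tie-breaking, may depend arbitrarily on $\mathcal D$, $\mathcal H$ and $\eta$.

This covers the coordinate descent booster of [8] with any stopping rule. It also covers shrinkage, momentum, and refitting the pool under any penalty. The definition is analogous to the linear span assumption in lower bounds for first-order optimization [13].

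### 2.4 Global and $L_1$-regularized minimizers

For $C\in[0,\infty]$, a *$C$-minimizer* is a vector $\alpha$ that minimizes $P(F_\alpha)$ subject to $\|\alpha\|_1\le C$, where $F_\alpha=\sum_i\alpha_ih_i$. Its classifier is $\operatorname{sgn}F_\alpha$. The case $C=\infty$ is global minimization. Minimizers exist because the support is finite and, by (W1), $\psi(z)\to\infty$ as $|z|\to\infty$. We record two standard facts.

**Lemma 1** *(a) A feasible $\alpha$ with edge vector $g$ is a $C$-minimizer if and only if either $g=0$, or $C<\infty$ and $g\cdot\alpha=C\|g\|_\infty$. If it is a minimizer and $g\ne0$, then $\alpha_i\neq0$ implies $|g_i|=\|g\|_\infty$ and $\alpha_ig_i>0$.*

*(b) All $C$-minimizers give each example in the support the same effective weight. In particular they share one edge vector.*

*Proof* Part (a) is the first-order optimality condition together with the equality case of Hölder's inequality. For (b), $P$ is constant on the segment between two minimizers. Each of its convex summands is therefore affine on that segment, so $\psi'$ takes the same value at the two margins of any example. □

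## 3 Main Result

**Theorem 1** *There is a sequence $S_1,S_2,\dots$ of multisets, each with a set of binary base classifiers giving it a positive margin, with the following property. Fix any finite set $\Phi$ of convex potential functions, any $0<\eta<1/2$ and any $\epsilon>0$. For all sufficiently large $t$, on $S_t$ with RCN at rate $\eta$:*

*(i) every adaptive $\Phi$-booster has error at least $1/2-\epsilon$;*

*(ii) for every $\phi\in\Phi$ and every $C\in[0,\infty]$, every $C$-minimizer has error at least $1/2-\epsilon$.*

For the potentials in common use we prove a uniform and quantitative statement.

**Theorem 2** *Let $\Phi$ be the set of all convex potential functions with log-concave weights. Let $0<\eta_0<1/2$ and $0<\gamma\le 1/(160\ln(2/\eta_0))$. There is a multiset $S$, with at most $2/\gamma$ binary base classifiers and margin $\gamma$, such that for every $\eta\in[\eta_0,1/2)$ the classifiers in (i) and (ii) all have error at least*
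$$\frac{\eta_0}{2\eta_0+500\gamma}.$$
*Suppose instead that edges are computed on one i.i.d. noisy sample of size at least $\mathrm{poly}(1/\gamma,1/\eta_0,1/\Delta)\cdot\ln(2/\delta)$. Then with probability at least $1-\delta$ the bound holds for all adaptive $\Phi$-boosters simultaneously.*

Taking $\gamma=\epsilon\eta_0/125$ gives error at least $1/2-\epsilon$.

As in [8], the base classes in these theorems are not closed under negation. The next theorem treats classes that are, which amounts to selection by absolute edge. It also gives the dependence on $\phi$. For fixed $\phi$ and $\eta$, let
$$\Lambda(\gamma)=\sup\frac{\max\{1/\gamma-r,\,0\}}{r/w(b)+1/|w(rb)|},\qquad R(\gamma)=\frac{\Lambda(\gamma)}{2+2\Lambda(\gamma)}.\tag{2}$$
The supremum is over $b>0$ and $r>1$ with $w(b)>0>w(rb)$. Such pairs exist by (W1), and $\Lambda(\gamma)\le1/\gamma$.

**Theorem 3** *Fix a convex potential function $\phi$, a rate $0<\eta<1/2$, a margin $0<\gamma<1$ and $\epsilon>0$. There is a pair $(\mathcal D,\mathcal H)$ with margin $\gamma$, with $\mathcal H$ closed under negation, on which every adaptive $\{\phi\}$-booster and every $C$-minimizer, for all $C\in[0,\infty]$, has error at least $R(\gamma)-\epsilon$. With binary $\mathcal H$ the same holds with the bound $R(3\gamma)-\epsilon$.*

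**Theorem 4** *For every convex potential function $\phi$ there is an adaptive $\{\phi\}$-booster whose error is at most $2R(\gamma)$ on every $(\mathcal D,\mathcal H)$ with margin $\gamma$. The bound improves to $R(\gamma)$ if*
$$v(z)+v(-z)\ge2v(0)\quad\text{for all }z.\tag{3}$$

The exponential and logistic potentials satisfy (3). For the logistic potential we show in Section 8 that $R(\gamma)\le\eta/(2\eta+\gamma)$. So at $\eta=\eta_0$ the bound of Theorem 2 is optimal apart from the constant $500$.

Sections 4 and 5 prove Theorems 1 and 2. Sections 6 and 7 prove Theorems 3 and 4.

## 4 Analysis of adaptive boosters

### 4.1 The basic idea

There are two kinds of base classifiers, *voters* and *decoys*. The majority of the voters is always correct. Most of the data consists of *twins*, which are positive and negative examples on which the decoys take identical values. A booster that holds only decoys must therefore err on about half of the twins.

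The remaining examples keep the voters out of the pool. Under any combination of decoys, the margin of a large margin example equals the sum of the margins of $k$ pullers. If this sum is large, noise gives the large margin examples negative effective weight, which cancels the voters' small advantage on the twins. If the sum is small, some puller still has substantial weight, and a decoy can serve that puller better than any voter can.

### 4.2 The construction

For odd $k\geq 3$, define $\chi^k\in\{-1,1\}^{\mathbf Z_k}$ by $\chi^k_i=(-1)^i$ for $i=0,\dots,k-1$. Its entries sum to $1$, and with indices taken modulo $k$,
$$\chi^k_i+\chi^k_{i-1}=2\cdot\mathbf 1[i=0].\tag{4}$$

Each example has a type $\tau$. The types are $L$ (large margin), $i\in\mathbf Z_k$ (pullers), and $+$ and $-$ (twins). The parameters of the construction are:

- positive masses $p_\tau$, with sum $Z$;
- a pattern $\pi\in\{-1,1\}^{\mathbf Z_N}$ whose entries have average $\mu>0$;
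- a number $\theta\in(\mu,1)$.

The base classifiers are the coordinates of $x$. To draw an example, pick type $\tau$ with probability $p_\tau/Z$. Set $y=-1$ if $\tau=-$, and $y=1$ otherwise.

The $4k$ decoys are $d_{j,\sigma}$ and $-d_{j,\sigma}$, for $j\in\mathbf Z_k$ and $\sigma=\pm1$, with the following values.

| type | $L$ | puller $i$ | $+$ | $-$ |
|---|---|---|---|---|
| $y\,d_{j,\sigma}(x)$ | $1$ | $\chi^k_{i-j}$ | $\sigma$ | $-\sigma$ |

The $N$ voters are $u_j$ for $j\in\mathbf Z_N$. Pick a uniformly random shift $l\in\mathbf Z_N$ and set $yu_j(x)=\pi_{j-l}$. If the type is $L$, then with probability $(\theta-\mu)/(1-\mu)$ set $yu_j(x)=1$ for all $j$ instead.

The average of the voters has margin at least $\mu$ on every example. Given the type, each $yu_j(x)$ has mean $\theta$ on type $L$ and mean $\mu$ on every other type.

**Observation 1** *Every function of the decoys has error at least $\min\{p_+,p_-\}/Z$.*

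This holds because $d_{j,\sigma}(x)=\sigma$ on both twin types.

From here through Section 6 we multiply all edges by $Z$. Suppose that the margin $yF(x)$ takes a single value $m_\tau$ on each type, and put $W_\tau=p_\tau w(m_\tau)$. By (1),
$$g_{d_{j,\sigma}}=W_L+\sum_i\chi^k_{i-j}W_i+\sigma(W_+-W_-),\tag{5}$$
and every voter has edge
$$g_u=\theta W_L+\mu\sum_iW_i+\mu(W_++W_-).\tag{6}$$
Let $\lambda$ be the largest edge of a decoy, and let
$$M=\max_i|W_L+W_i|,\qquad J=|W_+-W_-|.$$

**Lemma 2** *The margins of any $F$ in the span of the decoys are constant on each type. The margin vectors that arise are exactly those with*
$$m_L=\sum_im_i,\qquad m_-=-m_+.\tag{7}$$
*At every such $F$ we have $\lambda\ge M+J$.*

*Proof* Each decoy satisfies (7). By (4), the function $\frac12(d_{j,\sigma}+d_{j+1,\sigma})$ has margin $1$ on type $L$ and on puller $j$, margin $0$ on the other pullers, and margins $\pm\sigma$ on the twins. These vectors span the solutions of (7).

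The edge of this function is $W_L+W_j+\sigma(W_+-W_-)$. Its absolute value is at most $\lambda$, since the decoys are closed under negation. Maximizing over $j$ and $\sigma$ gives the last claim. □

### 4.3 Steep potentials

**Definition 3** A potential is *$k$-steep at rate $\eta$* if there is $b>0$ with $w(b)\ge1/2$ and $w(kb)\le-\eta$.

By (W1), every convex potential function is $k$-steep at rate $\eta$ for all large enough $k$. Log-concavity makes this uniform.

**Lemma 3** *A potential with log-concave weights is $k$-steep at rate $\eta$ whenever $k\ge8\ln(2/\eta)$.*

*Proof* Normalize so that $v(0)=1$. Let $q=1/(1+\Delta/2)$, and choose $b>0$ with $v(b)=q$. Log-concavity gives $v(-b)\le1/q$ and $v(kb)\le q^k$. Hence
$$\Delta w(b)\ge(1-\eta)q-\frac\eta q\ge\Delta-\frac{1-q}{q}=\frac\Delta2,\qquad \Delta w(kb)\le(1-\eta)q^k-\eta .$$
To get $w(kb)\le-\eta$ it suffices to show that
$$q^{-k}\ge\frac{1-\eta}{2\eta^2}=\frac{1+\Delta}{(1-\Delta)^2}.$$
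Let $c=\ln(1/(1-\Delta))$. The right side is at most $e^{3c}$. From $c\le\Delta/(1-\Delta)$ we get $c\le\Delta(1+c)$. Also $\ln(1+\Delta/2)\ge0.4\Delta$ and $k\ge8\ln(2/\eta)\ge8(1+c)$. Therefore $k\ln(1/q)\ge3.2\,\Delta(1+c)\ge3c$. □

Theorems 1 and 2 both follow from the next statement.

**Proposition 1** *Let $0<\eta_0<1/2$, let $k\ge3$ be odd, and let $0<\gamma\le1/(16k)$. There is a multiset $S$, with at most $2/\gamma$ binary base classifiers and margin $\gamma$, with the following property. If $\eta\in[\eta_0,1/2)$ and every $\phi\in\Phi$ is $k$-steep at rate $\eta$, then the classifiers in (i) and (ii) all have error at least*
$$\frac1{2+22\gamma(1/\eta_0+3k)}.\tag{8}$$

For Theorem 1, let $S_t$ be the multiset with $k=2t+1$, $\eta_0=1/k$ and $\gamma=1/(16k^2)$. The hypotheses hold for all large $t$, and (8) equals $1/(2+5.5/k)$.

For Theorem 2, let $k$ be the least odd integer that is at least $8\ln(2/\eta_0)$, and apply Lemma 3. Since $k\le10\ln(2/\eta_0)\le7/\eta_0$, the quantity (8) is at least $1/(2+484\gamma/\eta_0)$. The claim about random samples is proved in Section 4.5.

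### 4.4 Proof of Proposition 1 for adaptive boosters

Let $a=\lfloor1/(16\gamma)\rfloor$, so that $a\ge k\ge3$ and $a\ge1/(22\gamma)$. Use the construction with
$$p_L=\lceil1/\eta_0\rceil,\quad p_i=2,\quad p_+=a+1,\quad p_-=a,$$
$$N=16a-1,\quad\pi=\chi^N,\quad\theta=\tfrac12 .$$
All probabilities are rational, so this distribution is given by a multiset $S$. Its margin is $\mu=1/N\ge\gamma$, and there are $4k+N\le2/\gamma$ base classifiers. Moreover,
$$\mu(k+2a+2)\le\frac14,\qquad \frac Za=2+\frac{p_L+2k+1}{a}\le2+22\gamma\Big(\frac1{\eta_0}+3k\Big).\tag{9}$$
So it is enough to prove that the error is at least $a/Z$. The key step is the following lemma.

**Lemma 4** *Let $\eta\ge\eta_0$, and let $\phi$ be $k$-steep at rate $\eta$. At every $F$ in the span of the decoys,*
$$g_u\le\frac\lambda2-\frac14 .$$

*Proof* Take $b$ from Definition 3. We first show that
$$W_L\le M-1.\tag{10}$$
If $m_L\ge kb$, then $W_L\le-\eta p_L\le-1$. Otherwise (7) gives a puller with $m_i<b$. Then $W_i\ge2w(b)\ge1$, and so $W_L\le M-W_i\le M-1$.

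One of $m_+,m_-$ is nonnegative, so $\min\{W_+,W_-\}\le a+1$. Hence
$$W_++W_-\le2a+2+J.\tag{11}$$
Now substitute $W_i\le M-W_L$ and (11) into (6). Since $\frac12-\mu k>0$, we may then apply (10):
$$\begin{aligned}
g_u&\le(\tfrac12-\mu k)W_L+\mu kM+\mu(2a+2+J)\\
&\le\tfrac12M+\mu J-\tfrac12+\mu(k+2a+2).
\end{aligned}$$
By (9) and Lemma 2, this is at most $\lambda/2-1/4$. □

Since $\lambda\ge0$, every voter has a strictly smaller edge than the best decoy. By induction on the rounds, the pool of an adaptive $\Phi$-booster contains only decoys. Observation 1 gives error at least $a/Z$. □

### 4.5 Random samples

The gap in Lemma 4 absorbs sampling error uniformly over $F$ and $\phi$. Fix $F$ in the span of the decoys. In our units the total weight of the noisy examples is
$$U=\sum_\tau p_\tau\,\omega(m_\tau),\qquad \omega(z)=\frac{(1-\eta)v(z)+\eta v(-z)}{\Delta v(0)}.$$
One of $v(z),v(-z)$ is at most $v(0)$, so $\omega(z)\le|w(z)|+2/\Delta$. We bound each $|W_\tau|$ in turn.

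- If $W_L<0$, then $m_L>0$, so some $m_i>0$ and $W_i\le2$. This gives $-W_L\le M+2$. Together with (10), it shows that $|W_L|\le M+2$ always.
- It follows that $|W_i|\le2M+2$ for every puller.
- At least one of $W_+,W_-$ is positive. So $|W_+|+|W_-|$ equals either $W_++W_-$ or $J$, and by (11) it is at most $2a+2+J$.

Adding these bounds and using $p_L\ge3$,
$$U\le(2k+1)\lambda+Z+\frac{2Z}\Delta\le\frac{Z(\lambda+3)}{\Delta}.$$

Let $\rho=\Delta/(25Z)$. Suppose that the empirical frequency of every noisy example is within a factor $1\pm\rho$ of its probability. This event does not depend on $F$ or $\phi$. On this event each edge changes by at most $\rho U$, and
$$2\rho U\le\frac{2(\lambda+3)}{25}<\frac\lambda2+\frac14.$$
So again no voter is ever selected.

There are at most $K=2(k+3)(N+1)$ noisy examples, each with probability at least $\eta/(ZN)$. By the multiplicative Chernoff bound and a union bound, the event has probability at least $1-\delta$ once the sample size is at least $3ZN\ln(2K/\delta)/(\eta\rho^2)$. Since $Z,N,k=O(1/\gamma+1/\eta_0)$, this proves the last claim of Theorem 2.

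## 5 $L_1$ regularization

We now prove Proposition 1 for $C$-minimizers, on the same multiset $S$. A minimizer is free to use the voters. We show that their total weight is never positive, and then that about half of the twins are misclassified.

Let $\alpha$ be a $C$-minimizer with edge vector $g$. Let $\bar\alpha$ be obtained by replacing each voter weight by the average $t$ of the voter weights. The potential is convex and is invariant under cyclic shifts of the voter weights, so $\bar\alpha$ is also a $C$-minimizer. By Lemma 1(b) it has edge vector $g$. Its margins are constant on each type, so by (6) all voters have the same edge.

**Lemma 5** $t\le0$.

*Proof* Suppose $t>0$, and let $C'=\|\bar\alpha\|_1$. Let $\alpha'$ minimize $P$ among vectors that are supported on the decoys and have norm at most $C'$. Let $g'$ be its edge vector over all of $\mathcal H$, and let $\lambda'$ be its largest decoy edge.

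Lemma 1(a), applied to the decoys, gives $g'\cdot\alpha'=\lambda'C'$. By Lemma 4, each voter's edge at $\alpha'$ is less than $\lambda'$. Since $t>0$, it follows that $g'\cdot\bar\alpha<\lambda'C'$. So $P$ has positive derivative at $\alpha'$ in the direction $\bar\alpha-\alpha'$. By convexity $P(F_{\bar\alpha})>P(F_{\alpha'})$, a contradiction. □

*Case 1: $g\ne0$.* By Lemma 1(a), the nonzero voter weights of $\alpha$ all have the same sign. By Lemma 5, none of them is positive.

For $l\in\mathbf Z_N$, let $x^+$ be the positive twin with shift $l$, and let $x^-$ be the negative twin with shift $l+1$. The decoys agree on these two points, so (4) gives
$$F_\alpha(x^+)-F_\alpha(x^-)=\sum_j\alpha_{u_j}\big(\chi^N_{j-l}+\chi^N_{j-l-1}\big)=2\alpha_{u_l}\le0 .$$
At least one of the two is therefore misclassified. The $N$ pairs are disjoint, and each of their members has probability at least $a/(NZ)$. So the error is at least $a/Z$.

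*Case 2: $g=0$.* Let $m_+$ and $m_-$ be the twin margins under $\bar\alpha$. Then $m_++m_-=2t\le0$. Comparing the two values of $\sigma$ in (5) gives
$$(a+1)\,w(m_+)=a\,w(m_-).$$
One of the two margins is nonpositive, so both sides are positive. Hence
$$w(m_-)>w(m_+)\ge w(-m_-).$$
This forces $m_-<0$, and then (W2) forces $w(m_-)>1$.

By Lemma 1(b), every negative twin also has effective weight greater than $1$ under $\alpha$. It thus has negative margin under $\alpha$, and the error is at least $a/Z$.

This completes the proofs of Proposition 1 and of Theorems 1 and 2. □

## 6 Base classes closed under negation

To prove Theorem 3 we must also keep the voters' edges from being too negative. We choose the masses so that all edges vanish at one point in the span of the decoys. We then compare how the edges grow away from that point.

### 6.1 Binary base classifiers

Fix $b>0$ and an odd $k$ with $3\le k<1/\gamma$ and $w(b)>0>w(kb)$. Choose $\nu\in(\gamma,1/k)$, a rational $\mu\in[\gamma,\nu)$, and a pattern $\pi$ with average $\mu$. Put
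$$\theta=\mu/\nu\in(\mu,1),\qquad V=(1/\nu-k)/2>0.$$

Let $s_0$ be the largest $s\ge0$ with $w(s)=1$, and take $s$ slightly larger than $s_0$. By (W1) and (W2), we have $w(-s)>1>w(s)>0$, and both values tend to $1$ as $s\downarrow s_0$. Use the construction of Section 4.2 with
$$p_L=\frac1{|w(kb)|},\qquad p_i=\frac1{w(b)},\qquad p_\pm=\frac V{w(\pm s)},$$
and add the negations of the voters to $\mathcal H$.

By Lemma 2, the span of the decoys contains a function $F^*$ with $m_L=kb$, $m_i=b$ and $m_\pm=\pm s$. Its weights are $W_L^*=-1$, $W_i^*=1$ and $W^*_\pm=V$. Both (5) and (6) vanish at $F^*$, so $F^*$ is a global minimizer.

**Lemma 6** *At every $F$ in the span of the decoys, $|g_u|\le\theta\lambda$.*

*Proof* Put $\delta_\tau=W_\tau-W_\tau^*$. Then $M=\max_i|\delta_L+\delta_i|$ and $J=|\delta_+-\delta_-|$.

If $m_L\ge kb$, then by (7) some $m_i\ge b$, and so $\delta_L,\delta_i\le0$. If $m_L<kb$, then some $m_i<b$, and so $\delta_L,\delta_i\ge0$. In either case $|\delta_L|\le M$.

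The twin margins move away from $s$ and $-s$ in opposite directions. So $\delta_+\delta_-\le0$, which gives $|\delta_++\delta_-|\le J$.

Since (6) vanishes at $F^*$,
$$\frac{g_u}\theta=(1-\nu k)\,\delta_L+\nu\sum_i(\delta_L+\delta_i)+\nu(\delta_++\delta_-).$$
As $\nu k<1$, the right side has absolute value at most $M+\nu J\le\lambda$. □

Since $\theta<1$, whenever some edge is positive the largest edge is attained only by decoys. So an adaptive $\{\phi\}$-booster holds only decoys. By Observation 1, its error is at least $p_-/Z$.

Next fix $C$, and let $\alpha'$ minimize $P$ among feasible vectors supported on the decoys. By Lemmas 6 and 1(a), $\alpha'$ is a $C$-minimizer for all of $\mathcal H$. Every $C$-minimizer therefore shares its edge vector. There are two cases.

- If this vector is nonzero, Lemmas 6 and 1(a) show that every $C$-minimizer is supported on the decoys.
- If it is zero, every $C$-minimizer is a global minimizer and has the same effective weights as $F^*$. It gives each negative twin the weight $w(-s)>1$, and so misclassifies it.

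In both cases the error is at least $p_-/Z$.

As $s\downarrow s_0$ and $\nu\downarrow\gamma$,
$$\frac{p_-}Z\longrightarrow\frac{A}{2+2A},\qquad\text{where } A=\frac{1/\gamma-k}{k/w(b)+1/|w(kb)|}.\tag{12}$$

It remains to choose $b$ and $k$. If $\Lambda(3\gamma)=0$ there is nothing to prove. Otherwise take any admissible pair $(b_0,r)$ in (2) with $r<1/(3\gamma)$. Let $k$ be the least odd integer with $k\ge r$, and let $b=rb_0/k$. Then $3\le k<3r$, $kb=rb_0$ and $w(b)\ge w(b_0)$. Hence
$$A\ge\frac{1/\gamma-3r}{3r/w(b_0)+3/|w(rb_0)|}=\frac{1/(3\gamma)-r}{r/w(b_0)+1/|w(rb_0)|}.$$
Taking $(b_0,r)$ nearly optimal gives error at least $R(3\gamma)-\epsilon$.

### 6.2 Confidence-rated base classifiers

Here no rounding is needed. We may assume $\Lambda(\gamma)>0$. Take an admissible pair $(b,r)$ with $r<1/\gamma$, and use $r$ in place of $k$ in the parameters above. Replace the pullers by a single type $B$ of mass $r/w(b)$. Use the four decoys $\pm d_\sigma$, where $yd_\sigma$ equals $1$, $1/r$, $\sigma$ and $-\sigma$ on the types $L$, $B$, $+$ and $-$ respectively.

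The first equation of (7) becomes $m_L=rm_B$. Write $W_0=W_B/r$. The edge of $d_\sigma$ is $W_L+W_0+\sigma(W_+-W_-)$, and (6) holds with $rW_0$ in place of $\sum_iW_i$.

The proof of Lemma 6 and its consequences therefore apply, with each sum over pullers replaced by $r$ times its single term. We obtain (12) with $r$ in place of $k$. Taking $(b,r)$ nearly optimal gives error at least $R(\gamma)-\epsilon$. This proves Theorem 3. □

## 7 The upper bound

To prove Theorem 4 we use a totally corrective booster (compare [17]). In each round it takes $F$ to minimize $P$ over the span of the pool. Members of the pool then have edge zero, so after at most $n$ additions no edge is positive.

Let $m=yF(x)$ be the final margin, viewed as a random variable under $\mathcal D$. Put $\kappa(z)=\min\{\gamma w(z),w(z)\}$. The function $F$ has edge zero. The convex combination $u$ that witnesses the margin has edge at most zero, and $yu(x)\in[\gamma,1]$. Therefore
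$$\mathbf E[m\,w(m)]\ge0,\qquad\mathbf E[\kappa(m)]\le0.\tag{13}$$

**Lemma 7** *Every finitely supported random variable $m$ satisfying (13) has $\Pr[m\le0]\le2R(\gamma)$.*

*Proof* Let $e=\Pr[m\le0]$. Define the events $E_1=\{m>0,\ w(m)>0\}$ and $E_2=\{w(m)<0\}$. For $j=1,2$ put
$$q_j=\Pr[E_j],\qquad G_j=\mathbf E\big[|w(m)|\mathbf 1_{E_j}\big],\qquad T_j=\mathbf E\big[m|w(m)|\mathbf 1_{E_j}\big].$$
Since $w\ge1$ on $(-\infty,0]$, the conditions (13) give
$$T_2\le T_1,\qquad e\le G_2/\gamma-G_1.$$
If $q_2=0$ then $e=0$, so assume $q_2>0$. Then $T_1\geq T_2>0$.

Let $b$ be a value of $m$ on $E_1$ and let $z$ be a value of $m$ on $E_2$. Apply (2) with $r=z/b$ and divide by $z$. Writing $\Lambda=\Lambda(\gamma)$, we get
$$\frac1{\gamma z}-\frac1b\le\Lambda\Big(\frac1{b\,w(b)}+\frac1{z\,|w(z)|}\Big).$$
Average this inequality, giving $b$ probability $\Pr[m=b]\,b\,w(b)/T_1$ and giving $z$ probability $\Pr[m=z]\,z|w(z)|/T_2$. The result is
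$$\frac{G_2}{\gamma T_2}-\frac{G_1}{T_1}\le\Lambda\Big(\frac{q_1}{T_1}+\frac{q_2}{T_2}\Big).$$
Multiplying by $T_2$ and using $T_2\le T_1$ gives $e\le\Lambda(q_1+q_2)\le\Lambda(1-e)$. Thus $e\le\Lambda/(1+\Lambda)=2R(\gamma)$. □

The booster outputs the more likely noisy label on each level set of $F$. This is also the more likely clean label. For $z>0$ let $n_z=\min\{\Pr[m=z],\Pr[m=-z]\}$. On the set $\{|F|=z\}$ the output is at least as accurate as both $\operatorname{sgn}F$ and $-\operatorname{sgn}F$. So its error is at most
$$e^*=\tfrac12\Pr[m=0]+\sum_{z>0}n_z.$$
By Lemma 7, $e^*\le\Pr[m\le0]\le2R(\gamma)$.

Now assume (3), which says that $w(z)+w(-z)\ge2$. We modify the law of $m$ in two steps, preserving (13), until it has mass $2e^*$ at zero. Lemma 7 then gives $e^*\le R(\gamma)$.

*Step 1.* For each $z>0$ with $w(z)\ge0$, move mass $n_z$ from each of $z$ and $-z$ to zero. This changes $\mathbf E[m\,w(m)]$ by $n_zz(w(-z)-w(z))\ge0$. It changes $\mathbf E[\kappa(m)]$ by $\gamma n_z(2-w(z)-w(-z))\le0$.

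*Step 2.* In this step sums range over the $z$ with $w(z)<0$. Let $\zeta=\sum n_z$, and suppose $\zeta>0$. In the law produced by Step 1, only $E_1$ contributes positively to $\mathbf E[m\,w(m)]$, so $\Pr[E_1]>0$. Let $\beta$ be the largest value of $m\,w(m)$ on $E_1$.

Each $z$ in the sum exceeds every value of $m$ on $E_1$ and has $w(-z)>2$. So $z\,w(-z)\ge\beta$, and (13) gives
$$\beta\Pr[E_1]\ge\sum n_z\,z\,w(-z)\ge\beta\zeta .$$
We may therefore move mass $\zeta$ from $E_1$ to zero, along with mass $n_z$ from each $-z$. This changes $\mathbf E[m\,w(m)]$ by at least $\sum n_zz\,w(-z)-\beta\zeta\ge0$. It changes $\mathbf E[\kappa(m)]$ by at most $\gamma\zeta-\gamma\zeta=0$.

The mass at zero is now $2e^*$, which proves Theorem 4. □

## 8 Consequences for Known Boosting Algorithms

**One data set for the standard weightings.** The functions $e^{-z}$, $1/(1+e^z)$ and $\min\{1,e^{-z}\}$ are log-concave, and so are their translates and rescalings. They give the weightings of AdaBoost, of logistic boosting, and of MadaBoost. SmoothBoost [16] uses a different translate of the last function in each round. When the weak learner minimizes weighted error over $\mathcal H$, Theorem 2 applies to all of these on the same data set. Their step size rules, which limited the scope of [8, Section 7], play no role.

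**The logistic potential.** Here $v(0)=1/2$ and $v\le1$, so $w\ge-2\eta/\Delta$. The denominator in (2) is then at least $1+\Delta/(2\eta)=1/(2\eta)$. This gives $\Lambda(\gamma)\le2\eta/\gamma$.

Consequently, for $\gamma\le1/(160\ln(2/\eta))$, the best worst-case error of an adaptive booster with log-concave weights lies between
$$\frac{\eta}{2\eta+500\gamma}\qquad\text{and}\qquad\frac\eta{2\eta+\gamma}.$$
In this range, a guarantee of error $\epsilon\le1/4$ requires $\eta=O(\epsilon\gamma)$. Smooth boosting tolerates even malicious noise at rates of this order [16]. So for this class of boosters, random noise is as harmful in the worst case as malicious noise, up to constants.

**The exponential potential.** Let $\eta\le1/4$ and $\ell=\ln(1/\eta)$. Here $w(z)=\cosh z-(\sinh z)/\Delta$, so $w(1/4)\ge1/2$ and $w(\ell)\le-1$. Taking $b=1/4$ and $r=4\ell$ in (2) gives
$$1+\Lambda(\gamma)\ge1+\frac{1/\gamma-4\ell}{8\ell+1}\ge\frac1{9\gamma\ell}.$$
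In the other direction, every admissible pair has $rb>\frac12\ln\frac{1-\eta}\eta\ge0.39\,\ell$ and $b\,w(b)\le b\exp(-b)\le0.37$. So $r/w(b)\ge\ell$, and $\Lambda(\gamma)\le1/(\gamma\ell)$.

By Theorems 3 and 4, the best worst-case error of an adaptive booster with exponential weights, over binary classes closed under negation, lies between
$$\frac12-14\gamma\ln\frac1\eta\qquad\text{and}\qquad\frac1{2+2\gamma\ln(1/\eta)}.$$
For small $\gamma$, a noise rate of only $\exp(-\epsilon/(14\gamma))$ thus forces error $1/2-\epsilon$, however AdaBoost is tuned and however its base classifiers are recombined.

## 9 Discussion

We have shown that RCN defeats convex potential boosters at the stage where they select base classifiers. This is consistent with the success of branching program boosters [7] and of the richer models in [11], whose example weights are not determined by a linear combination of earlier base classifiers. By Theorem 1, such nonlinearity has to enter during the reweighting. Adding it afterwards does not help.

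Some restriction on the potentials in Theorem 2 is necessary. Suppose that $v=1$ on $(-\infty,0]$ and $v=\eta/(1-\eta)$ on $[1,1/\gamma]$. Then $w$ vanishes on $[1,1/\gamma]$, so $\Lambda(\gamma)=0$ and Theorem 4 gives zero error. This is the known device of cancelling noise of a known rate by an asymmetric weighting [2, 3]. It is why Theorem 1 needs a sequence of data sets rather than a single one.

Two questions remain open. The distribution in Theorem 3 has real probabilities tuned to one potential and one noise rate, and we do not know whether the uniformity of Theorem 2 is possible for classes closed under negation. We also do not know whether $R(3\gamma)$ can be replaced by $R(\gamma)$ for binary base classifiers.
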